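# Persistent oscillations of a viscosity-type method for pseudomonotone equilibrium problems: sharp amplitude and speed

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity subgradient extragradient method converges strongly for pseudomonotone Lipschitz-type equilibrium problems. We study how much of this convergence is uniform in the problem. Fix the contraction $g$, the limit $u^*$, the starting point and all parameters, and put $r^*=\sup\{\|u-u^*\|:\langle g(u)-u,u-u^*\rangle\ge0\}$. In every Euclidean space of dimension at least two, the iterates have a problem-independent rate of $\varepsilon$-metastability if $\varepsilon>2r^*$. They have none if $\varepsilon<2r^*$, even on a one-parameter family of smooth unconstrained problems. In the plane, for $g(u^*)\ne u^*$ and nonincreasing viscosity weights $\chi_n$, we construct smooth problems whose iterates approach $u^*$ as slowly as prescribed while turning around it by at least $c\sqrt{\chi_n}$ per step. If also $\inf_n(n+1)\chi_n>0$, the worst-case number of fluctuations of a fixed small size in $N$ steps has exact order $\sum_{n<N}\sqrt{\chi_n}$. Consequences are given for variational inequalities and fixed point problems.

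**Keywords:** equilibrium problem; pseudomonotonicity; viscosity method; metastability; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [2] is to

$$\text{find }u\in C\text{ with }f(u,v)\ge0\text{ for all }v\in C.\tag{EP}$$

We write $S_{EP(f,C)}$ for its solution set and use the following hypotheses.

- **(a1)** Pseudomonotonicity: $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in C$.
- **(a2)** There are $c_1,c_2>0$ with $f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2$ for $u,v,w\in\mathcal H$.
- **(a3)** For $v\in C$, the function $f(\cdot,v)$ is sequentially weakly upper semicontinuous on $C$.
- **(a4)** Each $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

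Tran et al. [15] adapted the extragradient method of Korpelevich [10] to (EP). Hieu [6] added the half-space step of [4] and a Halpern anchor. Rehman, Kumam and Sitthithakerngkiet [13] replaced the anchor by Moudafi's viscosity term [12], obtaining

$$\begin{cases}
v_n=\arg\min_{v\in C}\{\rho f(u_n,v)+\tfrac12\|u_n-v\|^2\},\\
\mathcal H_n=\{w:\langle u_n-\rho\omega_n-v_n,w-v_n\rangle\le0\},\qquad \omega_n\in\partial_2f(u_n,v_n),\\
t_n=\arg\min_{v\in\mathcal H_n}\{\rho f(v_n,v)+\tfrac12\|u_n-v\|^2\},\\
u_{n+1}=\chi_ng(u_n)+(1-\chi_n)t_n.
\end{cases}\tag{1.1}$$

Here $g:\mathcal H\to\mathcal H$ is a contraction with constant $\xi\in[0,1)$, and $0<\rho<\min\{1/(2c_1),1/(2c_2)\}$. The weights $\chi_n\in(0,1)$ tend to zero and have infinite sum. By [13, Theorem 3.1], if (EP) is solvable, then $u_n$ converges strongly to the point $u^*=P_{S_{EP(f,C)}}g(u^*)$.

We ask whether this theorem has a quantitative form that does not depend on $f$. For anchored iterations, the usual form is a *rate of metastability* in the sense of Tao [14]. Such a rate bounds the waiting time for a long interval on which the iterates hardly move. For nonexpansive mappings, rates independent of the mapping were obtained by Kohlenbach [7] for Halpern's iteration, and by Körnlein [9] and Kohlenbach and Pinto [8] for viscosity iterations. See [5] for recent work. We know of no corresponding result, positive or negative, for (1.1) under (a1).

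We show that the pseudomonotone case is different. Define

$$r^*=\sup\{\|u-u^*\|:\langle g(u)-u,u-u^*\rangle\ge0\}.\tag{1.2}$$

This number is positive unless $g(u^*)=u^*$. Our main results are the following.

1. In Euclidean spaces of dimension at least two, $2r^*$ is the exact threshold for uniform metastability. This holds for every contraction, starting point and admissible choice of parameters (Theorem 3.2).
2. In the plane, with $g(u^*)\ne u^*$ and nonincreasing weights, a single run can spiral inward arbitrarily slowly at angular speed at least $c\sqrt{\chi_n}$ (Theorem 3.3). When also $\inf_n(n+1)\chi_n>0$, the resulting bounds on path length and fluctuations are of optimal order (Corollary 3.1).

Like those in Examples 5.2 and 5.4 of [13], our operators are positive scalar functions times a monotone operator. The closest earlier construction we know is due to Brito, Lara and Yuan [3, Examples 4.15 and 4.16]. They show that the unanchored proximal point method need not converge for the planar field $(|u|-1)iu$, which is not pseudomonotone. We must also overcome the anchor, and we do so by making the scalar factor depend on the angle. The iterates then linger where the viscosity term pushes them away from $u^*$ and pass quickly where it pulls them back. The link between uniform metastability and convergence for limiting problems is that of Avigad and Iovino [1].

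Section 2 gives definitions and basic estimates, and Section 3 proves the main results. Section 4 treats variational inequalities and fixed points. Section 5 evaluates the bounds for concrete parameters.

## 2. Background

We read (1.1) as its convergence proof requires. The subgradient $\omega_n$ is one given by the optimality condition for $v_n$, so that $C\subset\mathcal H_n$. Condition (a2) is imposed on all of $\mathcal H$, because $u_n$ and $t_n$ may leave $C$. Neither convention affects our examples, which are smooth and have $C=\mathcal H$. We omit the stopping test $u_n=v_n$ (see Remark 3.2).

Fix $\mathcal H,g,u_0,u^*,c_1,c_2,\rho$ and $\{\chi_n\}$. Let $\mathfrak F$ be the class of solvable problems $(f,C)$ that satisfy (a1)–(a4) with these constants, with $u_0\in C$ and $u^*=P_{S_{EP(f,C)}}g(u^*)$. A *run* is a sequence $\{u_n\}$ generated by (1.1).

**Definition 2.1.** A family of runs is *uniformly $\varepsilon$-metastable* if for every $h:\mathbb N\to\mathbb N$ there is $N$ such that each run has an index $n\le N$ with

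$$\|u_i-u_j\|\le\varepsilon\quad\text{for all }i,j\in[n,n+h(n)].$$

A run has $m$ *$\varepsilon$-fluctuations* if there are indices $i_1<j_1\le i_2<\dots\le i_m<j_m$ with $\|u_{i_l}-u_{j_l}\|>\varepsilon$ for each $l$.

A common bound on the number of $\varepsilon$-fluctuations implies uniform $\varepsilon$-metastability, as one sees by iterating $n\mapsto n+h(n)$.

Throughout, $a$ is the fixed point of $g$, $B(x,d)$ is a closed ball, and

$$b=g-I,\qquad \sigma=1-2\rho\max\{c_1,c_2\},\qquad q_n^2=\|u_n-v_n\|^2+\|v_n-t_n\|^2.$$

Since $g$ is a contraction,

$$\langle b(u)-b(v),u-v\rangle\le-(1-\xi)\|u-v\|^2.\tag{2.1}$$

**Lemma 2.1.** [17] *Suppose that $y_n\ge0$ and $y_{n+1}\le(1-\gamma_n)y_n+\gamma_n\zeta_n$, where $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\limsup\zeta_n\le0$. Then $y_n\to0$.*

The first inequality below is standard; compare [13, (3.3)–(3.12)].

**Lemma 2.2.** *Under (a2) and (a4),*

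$$\|t_n-v\|^2\le\|u_n-v\|^2-\sigma q_n^2+2\rho f(v_n,v)\qquad(v\in C).\tag{2.2}$$

*Let $p\in C$ satisfy $f(v_n,p)\le0$ for all $n$, and let $R\ge\max\{\|u_0-p\|,\|b(p)\|/(1-\xi)\}$. Then $u_n,t_n,g(u_n)\in B(p,R)$, and with $K_0=40R^2/\sigma$,*

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\tfrac\sigma2q_n^2+2\chi_n\langle b(u_n),u_n-p\rangle+K_0\chi_n^2.\tag{2.3}$$

*Proof.* Optimality of $t_n$ and the inclusion $t_n\in\mathcal H_n$ give, respectively,

$$\rho f(v_n,v)-\rho f(v_n,t_n)\ge\langle u_n-t_n,v-t_n\rangle,$$

$$\rho f(u_n,t_n)-\rho f(u_n,v_n)\ge\langle u_n-v_n,t_n-v_n\rangle.$$

The right sides add up to $\frac12(\|t_n-v\|^2-\|u_n-v\|^2+q_n^2)$, so (a2) yields (2.2).

Translate so that $p=0$. Then $\|t_n\|\le\|u_n\|$ and $g$ maps $B(0,R)$ into itself. The inclusions follow by induction. Moreover,

$$\langle g(u_n)-t_n,t_n\rangle-\langle b(u_n),u_n\rangle=\langle g(u_n)-t_n-u_n,t_n-u_n\rangle\le3\sqrt2Rq_n.$$

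To obtain (2.3), expand $\|t_n+\chi_n(g(u_n)-t_n)\|^2$ and use (2.2) and $6\sqrt2R\chi_nq_n\le\frac\sigma2q_n^2+36R^2\chi_n^2/\sigma$. ∎

## 3. Main results

In the proofs of this section we translate so that $u^*=0$, and we fix $R$ as in Lemma 2.2 with $p=0$. By (2.1),

$$\|a\|\le r^*\le\frac{\|g(0)\|}{1-\xi}\le R.\tag{3.1}$$

Also $\|b\|\le2R$ on $B(0,R)$. Put $S_N=\sum_{n<N}\sqrt{\chi_n}$. We begin with the bounds that do hold uniformly.

**Theorem 3.1.** *Let $\mathcal H$ be any real Hilbert space.*

*(i) We have $\limsup_{n\to\infty}\sup_{\mathfrak F}\|u_n-u^*\|\le r^*$.*

*(ii) Suppose that $\{\chi_n\}$ is nonincreasing and $\inf_n(n+1)\chi_n>0$. Then*

$$\sum_{n<N}\big(\|u_n-v_n\|+\|u_{n+1}-u_n\|\big)$$

*is $O(S_N)$ uniformly over $\mathfrak F$, and is $o(S_N)$ for each run.*

*Proof.* (i) Let $\|e\|=1$ and $s>r^*$. By (1.2) and continuity, $\langle b(r^*e),e\rangle\le0$. Hence (2.1) gives

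$$2\langle b(se),se\rangle\le-2(1-\xi)s(s-r^*)\le-(1-\xi)\big(s^2-(r^*)^2\big).$$

Set $y_n=\|u_n\|^2-(r^*)^2$. If $y_n>0$, then (2.3) gives $y_{n+1}\le(1-(1-\xi)\chi_n)y_n+K_0\chi_n^2$. Otherwise it gives $y_{n+1}\le(4R^2+K_0)\chi_n$. By induction, for $n\ge m$,

$$y_n\le\frac{4R^2+K_0}{1-\xi}\sup_{k\ge m}\chi_k+R^2\prod_{k=m}^{n-1}\big(1-(1-\xi)\chi_k\big).$$

This bound does not depend on the problem. Let $n\to\infty$ and then $m\to\infty$.

(ii) Divide (2.3) by $\sqrt{\chi_n}$ and sum by parts. With the convention $\chi_{-1}^{-1/2}=0$,

$$\frac\sigma2\sum_{n<N}\frac{q_n^2}{\sqrt{\chi_n}}\le\sum_{n<N}\|u_n\|^2\big(\chi_n^{-1/2}-\chi_{n-1}^{-1/2}\big)+\sum_{n<N}\sqrt{\chi_n}\,\big(4R\|u_n\|+K_0\chi_n\big).$$

Since $S_N\ge N\sqrt{\chi_{N-1}}$, we have $\chi_{N-1}^{-1/2}=O(S_N)$. The right side is therefore $O(S_N)$ uniformly. It is $o(S_N)$ for each run, because $u_n\to0$. By the Cauchy–Schwarz inequality, the same bounds hold for $\sum_{n<N}q_n$. Finally, $\|u_{n+1}-u_n\|\le\sqrt2q_n+2R\chi_n$. ∎

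We now introduce the operators used for the lower bounds. Let $2\le\dim\mathcal H<\infty$. Identify a two-dimensional subspace $\Pi$ with $\mathbb C$, and write

$$u=(z,w),\qquad z=re^{i\vartheta}\in\Pi,\qquad w\in\Pi^\perp,\qquad Au=(iz,-w).$$

Thus $A$ is a linear isometry with $\langle Au,u\rangle\le0$. Conditions on $|\vartheta|$ refer to the principal argument.

For $0<\eta\le\min\{1/4,\rho c_1,\rho c_2\}$, an *$\eta$-multiplier* is a $C^\infty$ function $\lambda:\mathcal H\to[0,\eta]$ with $\|u\|\,\|\nabla\lambda(u)\|\le\eta$ for all $u$. It defines the problem

$$C=\mathcal H,\qquad \mathcal G(u)=-\rho^{-1}\lambda(u)Au,\qquad f(u,v)=\langle\mathcal G(u),v-u\rangle.\tag{3.2}$$

**Lemma 3.1.** *Let $\lambda$ be an $\eta$-multiplier. Then $\mathcal G$ is $(2\eta/\rho)$-Lipschitz. If $\lambda>0$ off the origin, then (3.2) belongs to $\mathfrak F$ and its only solution is $0$.*

*In all cases $\|u_n\|\le R$. With $\lambda_n=\lambda(u_n)$ and $\mu_n=(1-\chi_n)\lambda(v_n)$,*

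$$u_{n+1}=u_n+\chi_nb(u_n)+\mu_n(Au_n+\lambda_nA^2u_n).\tag{3.3}$$

*The last term has norm at most $2R\lambda_n$. If $\chi_n\le1/2$, then $\lambda_n/3\le\mu_n\le2\lambda_n$.*

*Proof.* The derivative of $\lambda(u)Au$ has norm at most $2\eta$. Hence (a2) holds with both constants equal to $\eta/\rho\le\min\{c_1,c_2\}$. Conditions (a3) and (a4) are clear.

Suppose that $\lambda>0$ off the origin and $f(u,v)\ge0$. Then $\langle Av,v-u\rangle\le\langle Au,v-u\rangle\le0$, so $f(v,u)\le0$. In this case the only zero of $\mathcal G$ is $0$.

For every multiplier $f(v,0)\le0$, so Lemma 2.2 applies. The method reduces to

$$v_n=u_n+\lambda_nAu_n,\qquad \mathcal H_n=\mathcal H,\qquad t_n=u_n+\lambda(v_n)Av_n,$$

which gives (3.3). The segment $[u_n,v_n]$ has length $\lambda_n\|u_n\|$, and its points have norm at least $\frac34\|u_n\|$. Hence $|\lambda(v_n)-\lambda_n|\le\lambda_n/3$, and the remaining bounds follow. ∎

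The next lemma holds a run near $a$ until the weights have become small.

**Lemma 3.2.** *For each $d>0$ there are $n_*$ and $\eta_0>0$ with the following property. For every $n_0\ge n_*$ there is $\tau\in(0,1]$ such that, if $\lambda$ is an $\eta_0$-multiplier with $\lambda\le\tau$ on $B(a,d)$, then $u_n\in B(a,d)$ for $n_*\le n\le n_0$.*

*Proof.* By (3.3),

$$\|u_{n+1}-a\|\le(1-(1-\xi)\chi_n)\|u_n-a\|+2R\lambda_n.$$

Choose $n_*$, then $\eta_0$, then $\tau$, so that each of $2R\prod_{n<n_*}(1-(1-\xi)\chi_n)$, $2Rn_*\eta_0$ and $2Rn_0\tau$ is at most $d/3$. Then $\|u_{n_*}-a\|\le2d/3$, and each later step taken from $B(a,d)$ adds at most $2R\tau$. ∎

**Theorem 3.2.** *Let $2\le\dim\mathcal H<\infty$. The runs of $\mathfrak F$ are uniformly $\varepsilon$-metastable if $\varepsilon>2r^*$, and are not if $0<\varepsilon<2r^*$.*

*In the second case, uniformity already fails on a family of unconstrained variational inequalities with operators $\mathcal G_\delta$, $0<\delta\le1$. These operators are $C^\infty$, depend affinely on $\delta$, and vanish only at $u^*$. Their derivatives of each positive order are bounded uniformly in $\delta$.*

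*Proof.* The assertion for $\varepsilon>2r^*$ follows from Theorem 3.1(i). Let $0<\varepsilon<2r^*$. Then $g(0)\ne0$ by (3.1), so $a\ne0$.

Choose $\bar u$ with $\langle b(\bar u),\bar u\rangle\ge0$ and $\bar r:=\|\bar u\|>\varepsilon/2$. Let $\Pi$ contain $a$ and $\bar u$, with $\bar u$ on the positive real axis. Fix $d\in(0,1/4]$ with

$$8d<\min\{\bar r,\|a\|\},\qquad 10d<2\bar r-\varepsilon.$$

By (2.1), $\langle\nabla r,b\rangle\ge(1-\xi)d$ on the real segment $[d,\bar r-d]$. Choose $\theta>0$ with $\theta^2\le d$, so small that $\langle\nabla r,b\rangle-2\|w\|\|b\|>0$ on the compact set

$$Z'=\{d\le r\le\bar r-d,\ |\vartheta|\le\theta,\ \|w\|\le\theta\}.$$

Put

$$Z=\{2d\le r\le\bar r-2d,\ |\vartheta|\le\theta/2,\ \|w\|\le\theta/2\}.$$

Let $\varphi$ be a smooth $2\pi$-periodic function with

$$\varphi\ge0,\qquad\varphi'(\vartheta)=-1\quad\text{for }\theta/2\le|\vartheta|\le\pi.\tag{3.4}$$

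Define

$$W=r-\beta\varphi(\vartheta)-\|w\|^2,\qquad\Theta=\vartheta+Mr.$$

The function $\Theta$ is used through local branches of $\vartheta$, and we set $\vartheta=0$ where $z=0$. Take $\beta>0$ small and $M$ large, so that $\langle\nabla W,b\rangle$ and $\langle\nabla\Theta,b\rangle$ are positive on $Z'$, and

$$\beta\max\varphi\le d/2,\qquad\beta(1+\max|\varphi'|)\le\theta^2/2.$$

Set

$$U=\{\|u\|\le R,\ r\ge3d\},\qquad\Sigma=\{\|u\|\le R,\ 3d\le W\le\bar r-3d\}\subset U.$$

A point of $\Sigma$ with $|\vartheta|\le\theta/2$ and $\|w\|\le\theta/2$ has $W\le r\le W+d$, so it lies in $Z$. On $\Sigma\setminus Z$ we therefore have

$$\langle\nabla W,Au\rangle=-\beta\varphi'(\vartheta)+2\|w\|^2\ge\beta.$$

Also $\langle\nabla\Theta,Au\rangle=1$ on $U$. Thus there is $c>0$ such that, for both pairs $(V,X)=(W,\Sigma)$ and $(V,X)=(\Theta,U)$,

$$\langle\nabla V,b\rangle\ge2c\ \text{ on }Z',\qquad\langle\nabla V,Au\rangle\ge2c\ \text{ on }X\setminus Z.\tag{3.5}$$

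**Claim 1.** *If $\eta$ is small enough, then for each $\lambda_*>0$ there is an index $n(\lambda_*)$ with the following properties, for all $\eta$-multipliers vanishing on $Z$ and all $n\ge n(\lambda_*)$.*

- *If $u_n\in U$, then $\|u_{n+1}-u_n\|\le d$ and $|W(u_{n+1})-W(u_n)|\le d$.*
- *If $u_n\in X$, and either $u_n\in Z'$ or $\lambda_n\ge\lambda_*$, then $V(u_{n+1})-V(u_n)\ge c\chi_n$.*

The first two derivatives of $W$ and $\Theta$ are bounded on the $d$-neighbourhood of $U$. Since $\|u_{n+1}-u_n\|\le2R(\eta+\chi_n)$, the first property holds for small $\eta$ and $\chi_n$. Taylor's formula and (3.3) give

$$V(u_{n+1})-V(u_n)\ge\mu_n\langle\nabla V(u_n),Au_n\rangle+\chi_n\langle\nabla V(u_n),b(u_n)\rangle-K(\mu_n^2+\chi_n^2),$$

with $K$ independent of $\lambda$ and $n$. Require $2K\eta\le c$. Then the terms containing $\mu_n$ sum to at least $c\mu_n$, because $\mu_n=0$ when $u_n\in Z$.

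If $u_n\in Z'$, the other terms sum to at least $c\chi_n$ once $K\chi_n\le c$. If $\lambda_n\ge\lambda_*$, the whole expression is at least $c\lambda_*/3-O(\chi_n)$, which exceeds $c\chi_n$ for large $n$. This proves the claim.

Fix such an $\eta$, no larger than the $\eta_0$ of Lemma 3.2. Take smooth functions $m,k:\mathcal H\to[0,1]$ with

$$m=0\text{ on }Z,\quad m=1\text{ off }Z',\qquad k=0\text{ on }B(a,d),\quad k=1\text{ off }B(a,2d).$$

Choose $\eta'\in(0,1/2]$ so small that

$$\lambda=\eta'(m+\delta)(k+\tau)\tag{3.6}$$

is an $\eta$-multiplier for all $\delta,\tau\in[0,1]$. Let $n_0=\max\{n_*,n(\eta')\}$, and fix the $\tau>0$ supplied by Lemma 3.2. Let $\mathcal G_\delta$ be the resulting operator. Since $\lambda$ is constant outside a bounded set, these operators have the stated regularity. For $\delta>0$ they define members of $\mathfrak F$, by Lemma 3.1.

**Claim 2.** *For $\delta=0$, the run satisfies $r_n\ge\bar r-4d$ for large $n$, and its lifted angle $\vartheta_n$ tends to $+\infty$.*

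On $B(a,2d)$ we have $W\ge\|a\|-2d-d/2-4d^2>4d$. In particular $W(u_{n_0})>4d$. Also $k=1$ wherever $W\le4d$, so such a point either lies in $Z'$ or has $\lambda\ge\eta'$.

Apply Claim 1 with $\lambda_*=\eta'$. For $n\ge n_0$, the value $W(u_n)$ cannot decrease while it lies in $[3d,4d]$. From above $4d$ it can fall by at most $d$. Hence $W(u_n)\ge3d$, and so $u_n\in U$, for all $n\ge n_0$.

Outside $Z'$ we have $\lambda\ge\eta'\tau$. Now apply Claim 1 with $\lambda_*=\eta'\tau$. For large $n$, every step from $\Sigma$ increases $W$ by at least $c\chi_n$. Since $\sum\chi_n=\infty$, the value $W(u_n)$ exceeds $\bar r-3d$ at some such time, and stays at least $\bar r-4d$ afterwards. The first assertion follows from $r\ge W$.

Likewise $\Theta$ increases by at least $c\chi_n$ at every late step. Since $r_n\le R$, this gives $\vartheta_n\to\infty$.

**Claim 3.** *The runs with $0<\delta\le1$ are not uniformly $\varepsilon$-metastable.*

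Consider the run with $\delta=0$ and a large index $i$. By Claim 2, some later segment $[z_j,z_{j+1}]$ meets the ray opposite to $z_i$, at a point $y$. Then $|y-z_j|\le d$ and $|y|\ge\bar r-5d$. Therefore

$$\|u_i-u_j\|\ge|z_i|+|y|-d\ge2\bar r-10d>\varepsilon.$$

So there is $h$ such that every interval $[n,n+h(n)]$ contains two indices with $\|u_i-u_j\|>\varepsilon$.

Given $N$, the intervals with $n\le N$ involve only finitely many iterates, and these depend continuously on $\delta$. The strict inequalities thus persist for small $\delta>0$. Hence no $N$ satisfies Definition 2.1 for this $h$. ∎

The second construction attains the speed allowed by Theorem 3.1(ii), and maintains it along an entire convergent run.

**Theorem 3.3.** *Let $\mathcal H=\mathbb R^2$, let $\{\chi_n\}$ be nonincreasing, and let $0<s<\|a-u^*\|$. There are $c>0$ and $n_1$ with the following property.*

*For every sequence $\{\varepsilon_n\}\subset(0,s]$ tending to zero, $\mathfrak F$ contains an unconstrained variational inequality with a $C^\infty$ operator and unique solution $u^*$, whose run $u_n=u^*+r_ne^{i\vartheta_n}$ satisfies, for all $n\ge n_1$,*

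$$r_n\ge\varepsilon_n,\qquad c\sqrt{\chi_n}\le\vartheta_{n+1}-\vartheta_n\le1,$$

$$\min\{\|u_n-v_n\|,\|u_{n+1}-u_n\|\}\ge c\sqrt{\varepsilon_n\chi_n}.$$

*Proof.* Identify $\mathcal H$ with $\mathbb C$ so that $a>0$. Put $d=(a-s)/4$ and $\gamma=(1-\xi)d$. Let $\kappa(u)=\operatorname{Re}(b(u)e^{-i\vartheta})$ be the radial component of $b$. By (2.1) and $b(a)=0$, we have $\kappa\ge2\gamma$ when $\vartheta=0$ and $r\le s+2d$. By uniform continuity in $(r,\vartheta)$, there is $\theta\in(0,1)$ with

$$\kappa\ge\gamma\quad\text{for }0<r\le s+2d,\ |\vartheta|\le\theta.\tag{3.7}$$

Take $\varphi$ as in (3.4) for this $\theta$.

For any multiplier and $u_n\ne0$, put $\nu_n=\chi_n/r_n$. Then (3.3) reads

$$u_{n+1}/u_n=1+i\mu_n-\mu_n\lambda_n+\nu_nb(u_n)e^{-i\vartheta_n}.$$

Take logarithms and write $\Delta$ for the change from step $n$ to step $n+1$. We obtain $K\ge1$, depending only on $R$ and $\varphi$, such that

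$$|\Delta\vartheta-\mu_n|\le K(\nu_n+\mu_n^2),\tag{3.8}$$

$$\Delta(\log r-\beta\varphi)\ge\nu_n\kappa(u_n)-\beta\mu_n\varphi'(\vartheta_n)-K(\mu_n^2+\nu_n^2+\beta\nu_n),\tag{3.9}$$

whenever $\chi_n\le1/2$ and $\mu_n,\nu_n,\beta\in[0,1/K]$. Set

$$E=(32K+4)/\gamma,\qquad F=3(2RE+16K+1),$$

and choose $m_0\in(0,1]$ with $4m_0F\max|\varphi'|\le1$.

We fix three smooth functions.

- The function $m(\vartheta)\in[m_0,1]$ is periodic. It equals $m_0$ for $|\vartheta|\le\theta/2$ and equals $1$ for $|\vartheta|\ge\theta$.
- The function $k(u)\in[0,1]$ vanishes on $B(a,d)$ and equals $1$ for $|u-a|\ge2d$.
- The function $\Lambda_0(r)$ is nondecreasing and eventually constant, and vanishes exactly on $[0,s]$. It satisfies $\Lambda_0\le1/3$ and $r\Lambda_0'\le1/3$.

For $\delta_0=1$, $0\le\delta_j\le2^{-j^2}$ and $\tau\in(0,1]$, define

$$\Lambda(r)=\eta\sum_{j\ge0}\delta_j\Lambda_0(2^jr),\qquad\lambda(u)=\Lambda(r)\,m(\vartheta)\,\big(\tau+(1-\tau)k(u)\big).\tag{3.10}$$

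Every derivative of $\Lambda$ vanishes to infinite order at $0$, so $\lambda$ is smooth. For $\eta\le1$, the bound $\sum2^j\delta_j<3$ gives

$$\Lambda\le\eta,\qquad0\le r\Lambda'\le\eta,\qquad\Lambda(r)\le r/s.\tag{3.11}$$

For small $\eta$, the function $\lambda$ is an $\eta_0$-multiplier, with $\eta_0$ from Lemma 3.2. All smallness conditions on $\eta$, here and below, are independent of $\tau$, $n$ and $\{\delta_j\}$. In particular, with $Q=1+F\max\varphi$, we require

$$e^{\eta Q}\le\min\{2,(s+2d)/(s+d)\}.\tag{3.12}$$

The function $r\Lambda(r)^2$ is continuous, unbounded, and strictly increasing where it is positive. We can therefore define $s_n,\ell_n>0$ by

$$Es_n\Lambda(s_n)^2=\chi_n,\qquad\ell_n=\Lambda(s_n).$$

Both sequences are nonincreasing, and $\ell_n\le\eta$. Since $\Lambda\ge\eta\Lambda_0$, there is $n_0\ge n_*$, independent of $\{\delta_j\}$, with $\chi_{n_0}\le1/2$ and $s_{n_0}\le s+d$. Fix the $\tau$ supplied by Lemma 3.2 for this $n_0$.

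**Claim 1.** *For $n\ge n_0$ we have $Y_n(u_n)\ge0$, where*

$$Y_n(u)=\log(r/s_n)-F\ell_n\varphi(\vartheta).$$

This holds at $n_0$, by $r_{n_0}\ge a-d$ and (3.12). Since $Y_{n+1}\ge Y_n$, it suffices to show that $y:=Y_n(u_n)\ge0$ implies $Y_n(u_{n+1})\ge0$.

Write $\ell=\ell_n$. Then $0\le\log(r_n/s_n)\le Q\max\{y,\ell\}$. Using (3.11) and $\eta Q\le1$, we obtain

$$\ell\le\Lambda(r_n)\le2\max\{y,\ell\},\qquad\nu_n\le E\ell^2.$$

For small $\eta$ we may apply (3.9) with $\beta=F\ell$.

*Case 1: $y>\ell$.* Here $\mu_n\le\min\{4y,2\eta\}$, $\nu_n\le E\eta\min\{y,\eta\}$ and $\beta\le F\eta$. Each term on the right of (3.9) is $O(\eta y)$. For small $\eta$ their sum is at least $-y$, as required.

*Case 2: $y\le\ell$.* By (3.12), $r_n\le\min\{2s_n,s+2d\}$. Thus $k(u_n)=1$, $\nu_n\ge E\ell^2/2$ and $\mu_n\le4\ell m(\vartheta_n)$. For small $\eta$,

$$K(\mu_n^2+\nu_n^2+\beta\nu_n)\le(16K+1)\ell^2.$$

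If $|\vartheta_n|\ge\theta$, then $\varphi'(\vartheta_n)=-1$ and $\mu_n\ge\ell/3$. The right side of (3.9) is at least

$$(-2RE+F/3-16K-1)\ell^2=0.$$

If $|\vartheta_n|<\theta$, then (3.7) gives $\nu_n\kappa(u_n)\ge(16K+2)\ell^2$. Also $-\beta\mu_n\varphi'(\vartheta_n)\ge-\ell^2$, because either $\varphi'(\vartheta_n)=-1$ or $m(\vartheta_n)=m_0$. The right side of (3.9) is again nonnegative. This proves the claim.

**Claim 2.** *There are $c>0$ and $n_1$, independent of $\{\delta_j\}$, for which the stated inequalities hold with $s_n$ in place of $\varepsilon_n$.*

Claim 1 gives $r_n\ge s_n$, so $\lambda_n\ge\tau m_0\ell_n$. For small $\eta$, inequality (3.8) yields

$$1\ge\Delta\vartheta\ge\mu_n/2-K\nu_n\ge\tau m_0\ell_n/6-KE\ell_n^2.$$

By (3.11), $Es\ell_n^3\le\chi_n$. Hence $\ell_n\to0$ uniformly in $\{\delta_j\}$, and there is a common $n_1$ such that $\Delta\vartheta\ge\tau m_0\ell_n/12$ for $n\ge n_1$. The claim now follows from

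$$\ell_n\ge\sqrt{\chi_n/(Ea)},\qquad s_n\ell_n=\sqrt{s_n\chi_n/E},$$

together with $|u_n-v_n|=\lambda_nr_n$ and $|u_{n+1}-u_n|\ge r_n\sin\Delta\vartheta\ge r_n\Delta\vartheta/2$.

It remains to choose $\delta_j$. For each $j\ge1$, only finitely many $n$ satisfy $2^j\varepsilon_n>s$. Take $\delta_j\in(0,2^{-j^2}]$ with $\delta_j\le2^{-j}\sqrt{\chi_n/(Es)}$ for all these $n$. Then $E\varepsilon_n\Lambda(\varepsilon_n)^2\le\chi_n$, so $\varepsilon_n\le s_n$. Finally, $\lambda>0$ off the origin, so the problem belongs to $\mathfrak F$ by Lemma 3.1. ∎

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.3.*

*(i) For every $\Phi:\mathbb N\to\mathbb N$, some run of $\mathfrak F$ has at least $\Phi(j)$ $(s/j)$-fluctuations for every $j\ge1$. In particular, some run has infinite $p$-variation for every finite $p\ge1$.*

*(ii) If $\inf_n(n+1)\chi_n>0$, then the maximum over $\mathfrak F$ of the number of $s$-fluctuations among $u_0,\dots,u_N$ has exact order $S_N$ as $N\to\infty$.*

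*(iii) For every positive sequence $\gamma_N\to0$, some run of $\mathfrak F$ satisfies $\sum_{n<N}\|u_{n+1}-u_n\|\ge\gamma_NS_N$ for all large $N$.*

*Proof.* Take a run from Theorem 3.3. Starting at $n_1$, select a new index as soon as the angle has advanced by at least $\pi/2$. Each advance is less than $\pi$. Hence, up to time $N$, the run has at least

$$c(S_N-S_{n_1})/\pi-1\tag{3.13}$$

fluctuations of size $\min_{n\le N}\varepsilon_n$.

For (i), choose increasing $N_j$ at which (3.13) exceeds $\Phi(j)$. Set $\varepsilon_n=s/j$ for $N_{j-1}<n\le N_j$, with $N_0=-1$. The choice $\Phi(j)=2^j$ gives the last assertion.

For (ii), take $\varepsilon_n=s$ for $n\le N$. The matching upper bound follows from Theorem 3.1(ii).

For (iii), take $\varepsilon_n=\min\{s,\sup_{k\ge n}\gamma_k\}$. The length is at least $c\sqrt{\varepsilon_N}(S_N-S_{n_1})$, which eventually exceeds $\gamma_NS_N$. ∎

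**Remark 3.1.** Both constructions depend on $u_0$ only through $R$. The same operators therefore work for all starting points in any prescribed ball. Their Lipschitz constants can also be made arbitrarily small.

**Remark 3.2.** For the pseudomonotone operators above, the stopping test of [13] applies only when $u_n=u^*$. Suppose that the sequence $x_0=u_0$, $x_{n+1}=x_n+\chi_nb(x_n)$ misses $u^*$, as it does for Halpern's choice $g\equiv u_0\ne u^*$. Then for small $\eta$ the run also misses $u^*$ up to time $n_*$. Lemma 3.2 and the lower bounds on $r_n$ cover the later iterates used in the proofs. The examples then remain valid with the test.

## 4. Applications

For an operator $\mathcal G$, the choice $f(u,v)=\langle\mathcal G(u),v-u\rangle$ turns (EP) into a variational inequality. When $C=\mathcal H$, the map $u_n\mapsto t_n$ coincides with the steps of Korpelevich [10] and Tseng [16]. Our lower bounds thus also apply to the viscosity versions of those methods.

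The next result locates the cause of Theorem 3.2. Uniformity returns if the implication in (a1) holds with a common modulus. The proof follows the ultrapower approach of [1].

**Proposition 4.1.** *Let $\mathcal H$ be any real Hilbert space. Consider a family of variational inequalities $(\mathcal G,C)$, each solved by $u^*$. Assume that the operators are $L$-Lipschitz on $\mathcal H$, with $\rho L<1$ and $\sup\|\mathcal G(u^*)\|<\infty$. Assume that for each $\alpha>0$ there is $\delta>0$, common to the family, such that*

$$\langle\mathcal G(u),v-u\rangle\ge-\delta\ \Longrightarrow\ \langle\mathcal G(v),v-u\rangle\ge-\alpha\qquad(u,v\in C).\tag{4.1}$$

*Then the runs are uniformly $\varepsilon$-metastable for every $\varepsilon>0$.*

*Proof.* We use Lemma 2.2 with $c_1=c_2=L/2$. If the conclusion fails, there are $\varepsilon$, $h$ and a sequence of problems whose $k$th run has diameter greater than $\varepsilon$ on every interval $[n,n+h(n)]$ with $n\le k$.

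Pass to a Hilbert space ultrapower along a free ultrafilter in $k$, keeping the notation $C,\mathcal G,g,u_n,v_n,t_n$. The iterates are well defined there because Lemma 2.2 bounds them uniformly. Inequality (2.2) and the last line of (1.1) persist, and so does (4.1) with $\delta/2$ in place of $\delta$. The limiting run has diameter at least $\varepsilon$ on every interval $[n,n+h(n)]$. We show that it nevertheless converges.

The set

$$\Omega=\{x\in C:\langle\mathcal G(v),v-x\rangle\ge0\text{ for all }v\in C\}$$

is closed and convex, and contains $u^*$. Let $p=P_\Omega g(p)$. The derivation of (2.3) applies at $p$. With (2.1) it gives

$$\|u_{n+1}-p\|^2\le(1-(1-\xi)\chi_n)\|u_n-p\|^2+\chi_n\zeta_n,$$

where

$$\zeta_n=2\langle b(p),u_n-p\rangle-\frac{\sigma q_n^2}{2\chi_n}+K_0\chi_n.$$

Suppose that $\limsup\zeta_n>0$. Along a subsequence, $q_n\to0$ and $v_n\rightharpoonup x\in C$, with $\langle b(p),x-p\rangle>0$. On this subsequence (2.2) gives $\liminf\langle\mathcal G(v_n),v-v_n\rangle\ge0$ for each $v\in C$. By (4.1), $x\in\Omega$, contradicting $p=P_\Omega g(p)$.

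Thus $\limsup\zeta_n\le0$, and Lemma 2.1 gives $u_n\to p$. This is the required contradiction. ∎

Monotone operators satisfy (4.1). So do their multiples by scalar functions lying between two fixed positive constants. In the other direction, (a1) cannot be relaxed to quasimonotonicity, which requires only that $\langle\mathcal G(u),v-u\rangle>0$ imply $\langle\mathcal G(v),v-u\rangle\ge0$.

**Corollary 4.1.** *Let $C=\mathcal H=\mathbb R^2$, let $g(u^*)\ne u^*$, and let $\{\chi_n\}$ be nonincreasing. There is a smooth quasimonotone operator whose bifunction satisfies (a2)–(a4), with $\langle\mathcal G(v),v-u^*\rangle\ge0$ for all $v$, such that the run does not converge and $u_n\ne v_n$ for all large $n$.*

*Proof.* Take $\delta_j=0$ for $j\ge1$ in (3.10). The operator is a nonnegative multiple of $-A$, so it is quasimonotone and satisfies the stated inequality. Claims 1 and 2 in the proof of Theorem 3.3 give $r_n\ge s_n>s$ and $u_n\ne v_n$ for large $n$. They also show that $\vartheta_n\to\infty$, with increments at most $1$. ∎

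We turn to fixed point problems. The uniform rates of [7–9] concern nonexpansive mappings, while viscosity convergence theorems extend to quasi-nonexpansive ones [11]. The rates do not extend with them, even for mappings close to the identity.

**Corollary 4.2.** *Let $2\le\dim\mathcal H<\infty$, $0<\varepsilon<2r^*$ and $\alpha>0$. There is a family of smooth mappings $\mathcal T$, each with unique fixed point $u^*$, such that $\mathcal T-I$ is $\alpha$-Lipschitz,*

$$\|\mathcal Tu-u^*\|^2\le\|u-u^*\|^2-\tfrac14\|\mathcal Tu-u\|^2\qquad(u\in\mathcal H),$$

*and the sequences $u_{n+1}=\chi_ng(u_n)+(1-\chi_n)\mathcal Tu_n$ are not uniformly $\varepsilon$-metastable.*

*Proof.* Use Theorem 3.2 with $3\eta\le\alpha$, and put $\mathcal Tu=u-\rho\mathcal G_\delta(u-\rho\mathcal G_\delta(u))$. Its only fixed point is $u^*$, and $\mathcal T-I$ has Lipschitz constant at most $2\eta(1+2\eta)\le\alpha$. For these operators (2.2) holds with $\sigma=1-2\eta\ge1/2$. Together with $q_n^2\ge\frac12\|t_n-u_n\|^2$, this gives the displayed inequality. ∎

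## 5. Illustrations

The following examples are exact consequences of the results above.

**Example 5.1.** Let $g(u)=a+\xi(u-a)$. This covers Halpern's method and the choices $u/2$ and $u/3$ used in [13]. The set in (1.2) is the ball with diameter $[u^*,a]$, so the threshold is $2\|a-u^*\|$.

For these contractions the threshold is also exact in infinite dimension. Take $u^*=0$ and a plane $\Pi$ containing $a$, and replace each planar operator by $\mathcal G_\delta\circ P_\Pi$. The new problem satisfies (a1)–(a4), has solution set $\Pi^\perp$, and has viscosity limit $0$. The projection of its run onto $\Pi$ is the planar run.

**Example 5.2.** The experiments in [13] use $\chi_n=1/(100(n+2))$ and monitor $D_n=\|u_n-v_n\|$. For these weights, Theorem 3.1(ii) gives $\min_{n<N}D_n=o(N^{-1/2})$ on every problem.

This cannot be improved in the plane when $g(u^*)\ne u^*$. Given any positive sequence $\gamma_n\to0$, Theorem 3.3 supplies one smooth problem with $D_n\ge\gamma_n/\sqrt n$ for all large $n$.

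**Example 5.3.** In the same planar setting, let $\chi_n=(n+2)^{-\alpha}$ with $0<\alpha<1$. By Corollary 3.1(ii), the worst-case number of $s$-fluctuations in $N$ steps has order $N^{1-\alpha/2}$.

Without the viscosity step, (2.2) gives $\sum q_n^2\le\|u_0-u^*\|^2/\sigma$, so this number is $O(\sqrt N)$. For these weights, viscosity strictly increases the worst-case order of oscillation.

**Example 5.4.** In $\mathbb C$, let $u^*=0$ and $g(u)=1+i\xi(u-1)$, with $0<\xi<1$. Then $\langle b(u),u\rangle=\operatorname{Re}((1-i\xi)\bar u)-|u|^2$, so $r^*=\sqrt{1+\xi^2}$. The first two inequalities in (3.1) are both strict. Thus neither of the two simpler radii there gives the threshold in general.

## 6. Conclusion

In Euclidean dimension at least two, the convergence of (1.1) has no problem-independent rate of metastability unless $g$ fixes the limit. The exact threshold is $2r^*$, the diameter of the ball that all runs approach uniformly. In the plane, with $g(u^*)\ne u^*$ and nonincreasing weights satisfying $\inf_n(n+1)\chi_n>0$, the worst-case oscillation in $N$ steps has order $\sum_{n<N}\sqrt{\chi_n}$. We have not decided the borderline case $\varepsilon=2r^*$, or the threshold for an arbitrary contraction in infinite dimension.

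## References

1. J. Avigad, J. Iovino, Ultraproducts and metastability, *New York J. Math.*, **19** (2013), 713–727.
2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
3. J. M. M. Brito, F. Lara, J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997.
4. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
5. N. Dumitru, L. Leuştean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798.
6. D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *RACSAM*, **111** (2017), 823–840.
7. U. Kohlenbach, On quantitative versions of theorems due to F. E. Browder and R. Wittmann, *Adv. Math.*, **226** (2011), 2764–2795.
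8. U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.
9. D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.
10. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
11. P. E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.*, **59** (2010), 74–79.
12. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
13. H. ur Rehman, P. Kumam, K. Sitthithakerngkiet, Viscosity-type method for solving pseudomonotone equilibrium problems in a real Hilbert space with applications, *AIMS Math.*, **6** (2021), 1538–1560.
14. T. Tao, Norm convergence of multiple ergodic averages for commuting transformations, *Ergodic Theory Dynam. Systems*, **28** (2008), 657–688.
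15. D. Q. Tran, M. L. Dung, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
16. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
17. H. K. Xu, Another control condition in an iterative method for nonexpansive mappings, *Bull. Aust. Math. Soc.*, **65** (2002), 109–113.
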